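\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\svmin}{\sigma_{\min}}

\title{A Short Proof of Global Convergence for\\ Deep Pyramidal Networks with One Wide Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Mondelli proved that suitably initialized gradient descent converges linearly to a global minimum for deep pyramidal networks whose first layer has at least as many neurons as there are training samples. We give a short, self-contained proof of their theorem with all of its constants. One telescoping identity replaces the Lipschitz analysis of the Jacobian, and one inclusion of balls replaces the layer-by-layer control of the trajectory. The proof also shows that one of the two initial conditions can be dropped, and that the smoothness constant limiting the step size can be divided by $\sqrt L$, where $L$ is the depth.
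\end{abstract}

\section{Introduction}

The training loss of a deep network is not convex, but gradient descent often drives it to zero. Early explanations of this fact asked every hidden layer to be very wide \cite{ALS,Du}. Nguyen and Mondelli \cite[Theorem 3.2]{NM} showed that one wide layer is enough. In their theorem the first layer has at least $N$ neurons, where $N$ is the sample size, and the widths do not increase from the second layer on. Under two explicit conditions on the initialization, both the loss and the parameters converge at an explicit geometric rate.

Most of their proof is spent on two tasks. The first is to bound the Lipschitz constant of the Jacobian of the network, and from it that of the gradient. The second is to follow each weight matrix, and the output of the first layer, along the whole trajectory. We show that both tasks can be avoided.

\textbf{Main contributions.}
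We prove the theorem of \cite{NM}, restated here as Theorem \ref{thm:main}, with the same hypotheses, step sizes and rates. The entire proof is in Section \ref{sec:proof} and uses only elementary calculus and linear algebra. It yields a stronger statement (Theorem \ref{thm:sharp}), with a weaker initial condition and better constants. As a by-product, the width required under LeCun's initialization falls from quadratic to nearly linear in $N$ for well-spread data (Section \ref{sec:lecun}).

\textbf{Comparison with related work.}
To our knowledge, the original argument is the only earlier proof of the theorem as stated. Table \ref{tab} sets it beside ours. Nguyen \cite{N21} gave a short proof of a different theorem, for ReLU networks whose \emph{last} hidden layer is wide. That proof also avoids Jacobians. However, it uses the linearity of the output in the weights that follow the wide layer, which fails here, and it retains the layer-by-layer induction.

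General convergence criteria based on a Polyak--{\L}ojasiewicz (PL) inequality \cite{Polyak} on a ball are given by Oymak and Soltanolkotabi \cite[Section 5]{OS} and by Chatterjee \cite{Cha}. They take a smoothness bound as an input, so they leave the first task above to be done. Closest to our approach is the study of weight decay by Jacot, S\'uken\'ik, Wang and Mondelli \cite[Section 4]{JSWM}, who already use a single ball for pyramidal networks. They have a different initial condition and different constants, quote the PL inequality from \cite{NM}, and rely on a Lipschitz bound for the gradient.

\textbf{Proof techniques.}
To analyze a gradient step one only needs an upper bound on one number, the first-order Taylor remainder of the loss. We compute this remainder exactly, by pairing the change of each layer with the backpropagated error and summing over the layers. Backpropagation is run at one point only, so no two Jacobians are ever compared. Such pairings are classical in optimal control; see Li and Hao \cite[Theorem 2]{LH} for a related estimate for networks, with an unspecified constant.

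We then attach to each iterate a ball whose radius is proportional to its residual, and show that these balls are nested. This is {\L}ojasiewicz's trapping argument \cite{AMA}, with the potential function of \cite{OS} read as an inclusion of balls. Our proof of the PL inequality is that of Nguyen and Hein \cite{NH}, written without Kronecker products, and the forward estimate \eqref{eq:forward} also appears in \cite{NM}. What we add is the direct remainder bound with the required constant, and the observation that the first initial condition of \cite{NM} alone makes the initial ball small enough.

\begin{table}[t]
\caption{The steps of the two proofs. Pointers in the middle column refer to \cite{NM}.}
\label{tab}
\centering\small
\begin{tabular}{p{0.22\textwidth}p{0.43\textwidth}p{0.26\textwidth}}
\toprule
Step & Original proof & This paper\\
\midrule
PL inequality & Quoted (Lemma 4.1) & Proved\\[2pt]
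Layer outputs & Forward estimate (B.2, B.3) & The same, \eqref{eq:forward}\\[2pt]
Decrease in one step & Lipschitz Jacobian (B.5), Lipschitz gradient (Section 4), descent lemma (B.6) & The identity \eqref{eq:identity}\\[2pt]
Trajectory & Gradient bound for each layer (B.4), four-part induction, geometric sums (Section 4) & The inclusion in \eqref{eq:step}\\[2pt]
Limit of the iterates & Cauchy estimate (B.7) & The same inclusion\\[2pt]
Initial conditions & Two, used in the induction & One, used in Lemma \ref{lem:radius}\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}

The setting is that of \cite{NM}. The data are $X\in\RR^{N\times d}$ and $Y\in\RR^{N\times n_L}$. The parameters are $\theta=(W_l)_{l=1}^L$, where $L\ge2$, $W_l\in\RR^{n_{l-1}\times n_l}$ and $n_0=d$. With $\sigma$ acting entrywise, the layers are
\[
F_0=X,\qquad G_l=F_{l-1}W_l\ \ (1\le l\le L),\qquad F_l=\sigma(G_l)\ \ (1\le l<L),\qquad F_L=G_L.
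\]
We write $\norm{\cdot}$ and $\inner{\cdot,\cdot}$ for the Frobenius norm and inner product, on matrices and on tuples of matrices. The operator norm is $\norm{\cdot}_2$, the smallest singular value is $\svmin$, and the entrywise product is $\circ$. The residual, the loss and the gradient descent iterates are
\[
r(\theta)=\norm{F_L(\theta)-Y},\qquad \Phi(\theta)=\tfrac12 r(\theta)^2,\qquad \theta_{k+1}=\theta_k-\eta\nabla\Phi(\theta_k).
\]
The starting point is $\theta_0=(W_l^0)_{l=1}^L$, and $r_0=r(\theta_0)=\sqrt{2\Phi(\theta_0)}$.

\begin{assumption}[Pyramidal topology]\label{ass:topo}
The widths obey $n_1\ge N$ and $n_2\ge n_3\ge\dots\ge n_L$.
\end{assumption}

\begin{assumption}[Activation]\label{ass:act}
There are $\gamma\in(0,1)$ and $\beta>0$ such that $\sigma'$ is $\beta$-Lipschitz and, for all $x\in\RR$, $\gamma\le\sigma'(x)\le1$ and $|\sigma(x)|\le|x|$.
\end{assumption}

\section{Main Results}

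For any sequence $(a_l)$, write $a_{i\to j}=\prod_{l=i}^j a_l$; an empty product is $1$. Put
\[
\lambda_F=\svmin(\sigma(XW_1^0)),\qquad \lambda_l=\svmin(W_l^0),\qquad
\bar\lambda_l=\begin{cases}\frac23(1+\norm{W_l^0}_2),&l=1,2,\\[2pt] \norm{W_l^0}_2,&l\ge3,\end{cases}
\]
and $R=\prod_{l=1}^L\max(1,\frac32\bar\lambda_l)$. The constants of \cite{NM} are
\begin{gather*}
\alpha_0=\frac4{\gamma^4}\Big(\frac{\gamma^2}4\Big)^L\lambda_F^2\lambda_{3\to L}^2,\qquad
Q_1=\frac43\Big(\frac32\Big)^L\frac{\norm X r_0}{\alpha_0}\sum_{l=1}^L\frac{\bar\lambda_{1\to L}}{\bar\lambda_l},\\
Q_0=L\sqrt L\,\Big(\frac32\Big)^{2(L-1)}\norm X^2\frac{\bar\lambda_{1\to L}^2}{\min_l\bar\lambda_l^2}
+L\sqrt L\,\norm X\big(1+L\beta\norm X R\big)R\,r_0 .
\end{gather*}
Throughout, we take $\alpha_0>0$, which is needed for $Q_1$ to be defined. In particular $X\neq0$.

\begin{assumption}[Initial conditions]\label{ass:init}
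The starting point satisfies
\begin{align}
\lambda_F^2&\ge\frac{\gamma^4}3\Big(\frac6{\gamma^2}\Big)^L\norm X r_0\,\frac{\bar\lambda_{3\to L}}{\lambda_{3\to L}^2}
\max\Big(\frac{2\bar\lambda_1\bar\lambda_2}{\min_{l\ge3}\lambda_l\bar\lambda_l},\ \bar\lambda_1,\ \bar\lambda_2\Big),\label{eq:init1}\\
\lambda_F^3&\ge\frac{2\gamma^4}3\Big(\frac6{\gamma^2}\Big)^L\norm X_2\norm X r_0\,\frac{\bar\lambda_{3\to L}}{\lambda_{3\to L}^2}\,\bar\lambda_2.\label{eq:init2}
\end{align}
For $L=2$, the first entry of the maximum is absent.
\end{assumption}

\begin{theorem}[Nguyen and Mondelli]\label{thm:main}
Under Assumptions \ref{ass:topo}, \ref{ass:act} and \ref{ass:init}, and for $0<\eta<\min(1/\alpha_0,1/Q_0)$, there is a global minimizer $\theta_*$ of $\Phi$ such that, for all $k\ge0$,
\begin{equation}\label{eq:rates}
\Phi(\theta_k)\le(1-\eta\alpha_0)^k\,\Phi(\theta_0),\qquad
\norm{\theta_k-\theta_*}\le(1-\eta\alpha_0)^{k/2}\,Q_1 .
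\end{equation}
\end{theorem}

\subsection{One initial condition suffices}

Our proof uses Assumption \ref{ass:init} only to bound the radius $\rho=2r_0/\sqrt{\alpha_0}$. It therefore gives the following statement.

\begin{theorem}\label{thm:sharp}
Suppose that Assumptions \ref{ass:topo} and \ref{ass:act} hold and that
\begin{equation}\label{eq:ball}
\rho\le\min\Big(1,\ \frac{\lambda_F}{2\norm X_2},\ \frac{\lambda_3}2,\ \dots,\ \frac{\lambda_L}2\Big).
\end{equation}
Then, for $0<\eta<\min(1/\alpha_0,\sqrt L/Q_0)$, the conclusion of Theorem \ref{thm:main} holds with $\rho$ in place of $Q_1$.
\end{theorem}

Lemma \ref{lem:radius} shows that \eqref{eq:init1} implies both \eqref{eq:ball} and $\rho\le Q_1$. Hence Theorem \ref{thm:main} follows, even without \eqref{eq:init2}. This is a strict improvement, because \eqref{eq:init1} does not imply \eqref{eq:init2}. For example, take $L=2$ and scalars $X=W_1^0=W_2^0=1$, and choose $Y$ to give equality in \eqref{eq:init1}. Then \eqref{eq:init2} reads $\lambda_F\ge2$, whereas $\lambda_F=\sigma(1)\le1$.

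\subsection{LeCun's initialization: Nearly linear width suffices}\label{sec:lecun}

Unlike \eqref{eq:init1}, condition \eqref{eq:ball} does not involve $\norm{W_1^0}_2$, which grows with the width. The condition of \cite{JSWM} shares this feature. We record one consequence, which is proved in Appendix \ref{app} and plays no role in the proof of the theorems.

Let the rows of $X$ have norm $\sqrt d$, and draw all weights independently with $[W_l^0]_{ij}\sim\mathcal N(0,1/n_{l-1})$. Let $\lambda_*$ be the smallest eigenvalue of $\E[\sigma(Xw)\sigma(Xw)^T]$, where $w\sim\mathcal N(0,I_d/d)$.

\begin{corollary}\label{cor}
Let Assumption \ref{ass:act} hold and $\lambda_*>0$. Fix $t>0$ and $\varepsilon\in(0,1)$, and put $K=(202/\gamma)^{L-2}(\norm Y+\sqrt{Nn_L/\varepsilon})$. Suppose that $\sqrt{n_{l-1}}\ge1.01(\sqrt{n_l}+t)$ for $3\le l\le L$ and that, for a large enough absolute constant $C$,
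\[
n_1\ge\frac C{\lambda_*}\max\Big(N\log\frac{24N}{\lambda_*}\log\frac{eN}\varepsilon,\ K^2,\ K\norm X_2\Big).
\]
Then Theorem \ref{thm:sharp} applies with probability at least $1-2\varepsilon-2Le^{-t^2/2}$.
\end{corollary}

If $n_L,\gamma,\varepsilon$ are fixed and $\norm Y^2,\norm X_2^2=O(N)$, the required width is $2^{O(L)}N/\lambda_*$ up to logarithmic factors. The corresponding width in \cite[Section 3.2]{NM} is $2^{O(L)}N^2/\lambda_*^2$.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:sharp}}\label{sec:proof}

Assumptions \ref{ass:topo} and \ref{ass:act} are in force throughout this section. Set $b_l=\frac32\bar\lambda_l$, $c_l=\norm X\,b_{1\to L}/b_l$, $c=\max_l c_l$ and $M=\norm X R$. In this notation,
\[
\mu:=\sqrt{\alpha_0}=\frac{\lambda_F}2\prod_{l=3}^L\frac{\gamma\lambda_l}2,\qquad
Q:=\frac{Q_0}{\sqrt L}=L\big(c^2+r_0M+L\beta r_0M^2\big),\qquad
Q_1=\frac\rho\mu\sum_{l=1}^Lc_l .
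\]
Let $B(\theta)$ be the closed ball with center $\theta$ and radius $2r(\theta)/\mu$. Thus $B(\theta_0)$ has radius $\rho$. The first lemma only compares constants.

\begin{lemma}\label{lem:radius}
Condition \eqref{eq:init1} implies \eqref{eq:ball} and $\rho\le Q_1$.
\end{lemma}

\begin{proof}
Multiplied by $\alpha_0/\lambda_F^2$, condition \eqref{eq:init1} reads $\mu^2\ge2r_0\max(\max_{l\ge3}2c_l/\lambda_l,\,c_2,\,c_1)$. Hence
\[
\rho\le\frac\mu{c_2}=\frac{\lambda_F}{2\norm X b_1}\prod_{l=3}^L\frac{\gamma\lambda_l}{2b_l},
\qquad\text{and}\qquad
\rho\le\frac\mu{c_l}\cdot\frac{\lambda_l}2\quad(l\ge3).
\]
Each fraction in the expression for $\mu/c_2$ is at most $1$, because $\lambda_F\le\norm{XW_1^0}\le\norm X b_1$ and $\lambda_l\le b_l$. So $\mu\le c_2$, which gives $\rho\le1$ and $\rho\le Q_1$. Moreover, $\rho$ is at most each single fraction. As $b_1\ge1$, this gives $\rho\le\lambda_F/(2\norm X_2)$, and it gives $\rho\le\lambda_l/2$ whenever $b_l\ge1$. If instead $b_l<1\le b_2$, then $c_l\ge c_2\ge\mu$, and the second bound gives $\rho\le\lambda_l/2$.
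\end{proof}

The second lemma contains all that we need to know about the network.

\begin{lemma}\label{lem:two}
Assume \eqref{eq:ball}. For all $\theta,\theta'\in B(\theta_0)$ with $r(\theta)\le r_0$,
\begin{align}
\norm{\nabla\Phi(\theta)}&\ge\mu\,r(\theta),\label{eq:PL}\\
\Phi(\theta')&\le\Phi(\theta)+\inner{\nabla\Phi(\theta),\theta'-\theta}+\tfrac Q2\norm{\theta'-\theta}^2.\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
Unmarked matrices are evaluated at $\theta$. The chain rule gives $\nabla_{W_l}\Phi=F_{l-1}^TD_l$, where
\[
D_L=F_L-Y,\qquad D_l=\sigma'(G_l)\circ(D_{l+1}W_{l+1}^T)\quad(1\le l<L).
\]

\emph{Proof of \eqref{eq:PL}.} By \eqref{eq:ball}, $\norm{F_1-F_1(\theta_0)}\le\norm X_2\,\rho\le\lambda_F/2$ and $\norm{W_l-W_l^0}\le\lambda_l/2$ for $l\ge3$. The matrices $F_1^T,W_3,\dots,W_L$ have at least as many rows as columns. So the triangle inequality gives $\norm{F_1^Tv}\ge\frac{\lambda_F}2\norm v$ and $\norm{W_lv}\ge\frac{\lambda_l}2\norm v$ for all vectors $v$ and $l\ge3$. Therefore
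\[
\norm{\nabla\Phi(\theta)}\ge\norm{F_1^TD_2}\ge\frac{\lambda_F}2\norm{D_2},\qquad
\norm{D_{l-1}}\ge\frac{\gamma\lambda_l}2\norm{D_l}\quad(3\le l\le L).
\]
Since $\norm{D_L}=r(\theta)$, this proves \eqref{eq:PL}.

\emph{Proof of \eqref{eq:upper}.} Write $\delta A=A(\theta')-A(\theta)$. Then $\delta F_0=0$ and
\begin{equation}\label{eq:product}
\delta G_l=F_{l-1}\,\delta W_l+\delta F_{l-1}\,(W_l+\delta W_l).
\end{equation}
For $1\le l<L$, Taylor's formula for $\sigma$ in each entry gives
\[
\delta F_l=\sigma'(G_l)\circ\delta G_l+T_l,\qquad \norm{T_l}\le\sum_{i,j}|(T_l)_{ij}|\le\tfrac\beta2\norm{\delta G_l}^2 .
\]
Pair \eqref{eq:product} at layer $l+1$ with $D_{l+1}$. By the definition of $D_l$,
\[
\inner{D_{l+1},\delta G_{l+1}}=\inner{\nabla_{W_{l+1}}\Phi,\delta W_{l+1}}+\inner{D_l,\delta G_l}
+\inner{D_{l+1},\,T_lW_{l+1}+\delta F_l\,\delta W_{l+1}}.
\]
The sum over $l$ telescopes. At its two ends we have $\inner{D_1,\delta G_1}=\inner{\nabla_{W_1}\Phi,\delta W_1}$ and $\inner{D_L,\delta G_L}=\delta\Phi-\frac12\norm{\delta G_L}^2$. Thus
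\begin{equation}\label{eq:identity}
\boxed{\ \delta\Phi-\inner{\nabla\Phi(\theta),\theta'-\theta}
=\tfrac12\norm{\delta G_L}^2+\sum_{l=1}^{L-1}\inner{D_{l+1},\,T_lW_{l+1}+\delta F_l\,\delta W_{l+1}}.\ }
\end{equation}

It remains to take norms. By \eqref{eq:ball}, the $l$-th weight matrix has operator norm at most $\norm{W_l^0}_2+\rho\le b_l$ at both $\theta$ and $\theta'$. Hence $\norm{F_l}\le\norm X b_{1\to l}$ and $\norm{D_l}\le r_0\,b_{l+1\to L}$. Since $\sigma$ is $1$-Lipschitz, iterating \eqref{eq:product} gives
\begin{equation}\label{eq:forward}
\norm{\delta F_l}\le\norm{\delta G_l}\le\norm X\sum_{p=1}^l\frac{b_{1\to l}}{b_p}\norm{\delta W_p}.
\end{equation}
Put $s_l=\sum_{p\le l}\norm{\delta W_p}$. Then $\norm{\delta G_L}\le c\,s_L$. A product of $b_p$'s with distinct indices is at most $R$, so also $b_{j\to L}\norm{\delta G_l}\le Ms_l$ for $l<j\le L+1$. The $l$-th summand in \eqref{eq:identity} is therefore at most
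\[
\tfrac\beta2r_0\,b_{l+1\to L}\norm{\delta G_l}^2+r_0\,b_{l+2\to L}\norm{\delta G_l}\norm{\delta W_{l+1}}
\le\tfrac\beta2r_0M^2s_L^2+r_0M\,s_l\norm{\delta W_{l+1}}.
\]
As $\sum_{l<L}s_l\norm{\delta W_{l+1}}\le\frac12s_L^2$, the right side of \eqref{eq:identity} is at most $\frac12(c^2+L\beta r_0M^2+r_0M)s_L^2$. Finally, $s_L^2\le L\norm{\theta'-\theta}^2$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:sharp}]
By Lemma \ref{lem:radius}, it suffices to prove Theorem \ref{thm:sharp}. We claim that if $B(\theta)\subseteq B(\theta_0)$, then $\theta^+=\theta-\eta\nabla\Phi(\theta)$ satisfies
\begin{equation}\label{eq:step}
B(\theta^+)\subseteq B(\theta)\qquad\text{and}\qquad r(\theta^+)^2\le(1-\eta\mu^2)\,r(\theta)^2 .
\end{equation}
Write $r=r(\theta)$ and $g=\nabla\Phi(\theta)$. Comparing radii shows that $r\le r_0$. If $r=0$, then $g=0$ and the claim is clear, so let $r>0$. For any $t\in[0,\eta]$ with $t\norm g\le2r/\mu$, the point $\theta-tg$ lies in $B(\theta)$. Then Lemma \ref{lem:two} and $tQ\le1$ give
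\begin{equation}\label{eq:descent}
0\le r(\theta-tg)^2\le r^2-t\norm g^2\le r^2-\mu r\,t\norm g .
\end{equation}
The right side would be negative if $t\norm g=2r/\mu$, so no $t\in[0,\eta]$ attains this value. Hence $\eta\norm g<2r/\mu$, and \eqref{eq:descent} holds with $t=\eta$. Its right side is at most $(r-\frac\mu2\eta\norm g)^2$, and taking square roots gives
\[
\norm{\theta^+-\theta}+\frac{2r(\theta^+)}\mu\le\frac{2r}\mu .
\]
This is the inclusion in \eqref{eq:step}. The other half follows from $r(\theta^+)^2\le r^2-\eta\norm g^2$ and \eqref{eq:PL}.

By induction, $B(\theta_0)\supseteq B(\theta_1)\supseteq\cdots$ and $\Phi(\theta_k)\le(1-\eta\alpha_0)^k\Phi(\theta_0)$. These nested compact balls have a common point $\theta_*$, and
\[
\norm{\theta_k-\theta_*}\le\frac{2r(\theta_k)}\mu\le(1-\eta\alpha_0)^{k/2}\rho .
\]
Thus $\theta_k\to\theta_*$. Continuity gives $\Phi(\theta_*)=0$, so $\theta_*$ is a global minimizer.
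\end{proof}

\section{Concluding Remarks}

The convergence theorem for pyramidal networks rests on two inequalities on one ball, and both come from a single backward pass. The topology and the lower bound $\sigma'\ge\gamma$ are needed only for \eqref{eq:PL}. The Lipschitz continuity of $\sigma'$ is needed only to bound the entrywise remainders $T_l$. Both of these steps fail for ReLU, so our argument does not address the extension to ReLU pyramids asked for in \cite{NM}.

\appendix
\section{Proof of Corollary \ref{cor}}\label{app}

The estimates below follow the pattern of \cite[Appendix C]{NM}. The gain comes from inserting them into \eqref{eq:ball} instead of \eqref{eq:init1}. We use two standard results.
\begin{itemize}
\item[(a)] \cite[Corollary 5.35]{Ver} If $A\in\RR^{m\times n}$, $m\ge n$, has independent $\mathcal N(0,1)$ entries, then $\svmin(A)\ge\sqrt m-\sqrt n-t$ with probability at least $1-2e^{-t^2/2}$.
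\item[(b)] \cite[Theorem 1.1]{Tropp} Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices, each of operator norm at most $\kappa$, and let $m=\lambda_{\min}(\E S)$. Then $\lambda_{\min}(S)\ge m/2$ with probability at least $1-Ne^{-m/(8\kappa)}$.
\end{itemize}
All layers are evaluated at $\theta_0$. By (a), $\lambda_l\ge1/101$ for all $l\ge3$, except with probability $2Le^{-t^2/2}$. Next, $\E\norm{F_l}^2\le\E\norm{G_l}^2=\frac{n_l}{n_{l-1}}\E\norm{F_{l-1}}^2$, so $\E\norm{F_L}^2\le Nn_L$. By Markov's inequality, $r_0\le\norm Y+\sqrt{Nn_L/\varepsilon}$, except with probability $\varepsilon$.

To bound $\lambda_F$, let $v=\sigma(Xw)$ and $z=\norm v^2/N$. The entries of $Xw$ are standard Gaussian and $z\le\norm{Xw}^2/N$. Hence $\lambda_*\le\E z\le1$, so that $n_1\ge N$ and Assumption \ref{ass:topo} holds. By convexity, also $\E e^{z/4}\le\sqrt2$. Let $\tau=8\log(24N/\lambda_*)$. Since $z\mathbf 1_{z>\tau}\le8e^{z/8}e^{(z-\tau)/8}$,
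\[
\big\|\E[vv^T\mathbf 1_{z>\tau}]\big\|_2\le N\,\E[z\mathbf 1_{z>\tau}]\le8\sqrt2\,Ne^{-\tau/8}\le\lambda_*/2 .
\]
The matrix $F_1F_1^T$ dominates a sum of $n_1$ independent copies of $vv^T\mathbf 1_{z\le\tau}$. For this sum, (b) applies with $\kappa=N\tau$ and $m\ge n_1\lambda_*/2$. It gives $\lambda_F^2\ge n_1\lambda_*/4$, except with probability $Ne^{-n_1\lambda_*/(16N\tau)}$, which is at most $\varepsilon$ if $C\ge128$.

When these three bounds hold, $\alpha_0>0$ and $\rho\le4K/\lambda_F$. For $C=4\cdot808^2$, we also have $\lambda_F\ge808K$ and $\lambda_F^2\ge8K\norm X_2$. Therefore $\rho\le1/202$ and $\rho\le\lambda_F/(2\norm X_2)$, which proves \eqref{eq:ball}. \qed

\end{document}
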